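\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{Question}{Question}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\UER}{\forall\exists\mathbb{R}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\p}{{\bf p}}
\newcommand{\q}{{\bf q}}
\newcommand{\e}{{\bf e}}
\newcommand{\w}{{\bf w}}
\newcommand{\vv}{{\bf v}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bt}{{\bf t}}
\newcommand{\0}{{\bf 0}}
\newcommand{\la}{\boldsymbol{\lambda}}
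\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\be}{\boldsymbol{\beta}}
\newcommand{\ga}{\boldsymbol{\gamma}}

\begin{document}
\title{Complexity and Universality of Q-Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A real tensor $\A$ of order $m$ is a Q-tensor if the tensor complementarity problem
$$\x\geq\0,\quad \q+\A\x^{m-1}\geq\0,\quad \x^\top(\q+\A\x^{m-1})=0$$
is solvable for every $\q$. Song and Qi proved that a nonnegative tensor is a Q-tensor exactly when its diagonal is positive, and that all semi-positive R$_0$-tensors are Q-tensors. We prove that, for every fixed $m\geq3$, recognizing Q-tensors is complete for $\UER$, the universal-existential theory of the reals. This holds already for symmetric tensors with a single negative entry, up to permutation of indices, and all other entries arbitrarily close to $1$. The tensors may in addition be required to be semi-positive, or required to be R$_0$. Hence, unless $\UER=\forall\R$, no criterion of R or R$_0$ type characterizes the Q-tensors in either class. We also prove an unconditional universality theorem: the parameter sets on which an affine cube of symmetric R$_0$-tensors has the Q-property are exactly the closed semialgebraic subsets of the cube.

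\vspace{3mm}
\noindent{\bf Key words:} Q-tensor, R$_0$-tensor, semi-positive tensor, tensor complementarity problem, theory of the reals, universality.

\vspace{3mm}
\noindent{\bf AMS subject classifications (2020):} 90C33, 15A69, 68Q17, 14P10.
\end{abstract}

\section{Introduction}

Vectors are written in bold type and tensors in calligraphic type, and all of them are real. Inequalities between vectors are componentwise. We write $\e$ for the all-ones vector, $\e_i$ for the coordinate vectors, $|\x|$ for the Euclidean norm, and $I_n$ for $\{1,\dots,n\}$. A \emph{form} is a homogeneous polynomial.

A square matrix $A$ is a {\bf Q-matrix} if the linear complementarity problem
$$\z\geq\0,\quad \q+A\z\geq\0,\quad \z^\top(\q+A\z)=0$$
can be solved whatever $\q$ is. The definition has the form ``for all $\q$ there exists $\z$'', and much of the theory \cite{CPS} aims to replace it by a simpler test. Murty \cite{M72} showed that for a nonnegative matrix it is enough to look at the diagonal. Aganagi\'c and Cottle \cite{AC} proved that a P$_0$-matrix is Q if and only if it is R$_0$, and Pang \cite{P79} extended this to L-matrices. Gowda \cite{G90} proved the same equivalence for symmetric semi-monotone matrices. For the geometry of general Q-matrices, see Kelly and Watson \cite{KW} and Ghorbal and Kozaily \cite{GK}.

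Song and Qi \cite{SQ} introduced Q-tensors and asked how much of this theory survives in higher order. They extended Murty's theorem, and proved that R-tensors, in particular semi-positive R$_0$-tensors, are Q-tensors. The search for characterizations has continued since. Huang, Suo and Wang \cite{HSW} proved that Q and R$_0$ agree for strong P$_0$-tensors but not for P$_0$-tensors. Gowda, Luo, Qi and Xiu \cite{GLQX} treated Z-tensors. Gowda \cite{G16} showed that R$_0$-tensors of nonzero degree are Q-tensors. Sharma and Palpandi \cite{SP} proved that a symmetric Q-tensor is R$_0$ if it has symmetric rank one, or symmetric rank two and dimension two. Each of these results is either a sufficient condition or a criterion for a special class.

On the computational side, Hillar and Lim \cite{HL} showed that many tensor problems are NP-hard. Problems of the form ``for all real $\q$ there exists a real $\x$'' make up the class $\UER$; see \cite{DKMR,SCM}. B\"urgisser and Cucker \cite{BC} proved that surjectivity of maps given by algebraic circuits is complete for this class. Schaefer and \v Stefankovi\v c \cite{SS} proved the same for polynomial maps between products of lines and intervals, and showed that both quantifiers may be restricted to cubes. These are the closest complexity results known to us. They do not directly apply to complementarity problems. There every auxiliary variable brings its own condition with an arbitrary right-hand side, and for a symmetric tensor the map must also be the gradient of a form.

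Two questions arise. Can the Q-property of a tensor be expressed more simply than by its definition? Can this at least be done for symmetric tensors that are semi-positive, or R$_0$, or nearly nonnegative?

We show that in each of these cases, and in every order $m\geq3$, the Q-property is as hard to decide as an arbitrary $\forall\exists$ sentence over the reals.

In Section 2, we recall the definitions, give a symmetric semi-positive Q-tensor that is not R$_0$, and put $\forall\exists$ sentences into a quadratic normal form.

In Section 3, we prove that recognizing Q-tensors is $\UER$-complete for symmetric semi-positive tensors and for symmetric R$_0$-tensors, even when only the entry $a_{12\cdots m}$ and its permutations are negative (Theorem \ref{th:main}). Thus the diagonal test of Song and Qi gives way to a complete problem as soon as one entry may be negative. Their theorem on semi-positive R$_0$-tensors does the same when either hypothesis is dropped. We then treat positive semi-definite tensors of even order at least six, and prove a universality theorem in the spirit of Mn\"ev \cite{Mn} (Theorem \ref{th:univ}).

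\section{Preliminaries}

Fix an integer $m\geq3$. For a tensor $\A=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$, put
$$(\A\x^{m-1})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad \A\x^m=\x^\top\A\x^{m-1}.$$
The tensor is {\bf symmetric} if permuting the indices does not change its entries. The problem TCP$(\q,\A)$ asks for $\x\geq\0$ with $\q+\A\x^{m-1}\geq\0$ and $\x^\top(\q+\A\x^{m-1})=0$.

\begin{Definition}[see \cite{SQ}]
The tensor $\A$ is
\begin{itemize}
\item[(i)] a {\bf Q-tensor} if TCP$(\q,\A)$ is solvable for all $\q\in\R^n$;
\item[(ii)] an {\bf R$_0$-tensor} if $\0$ is the only solution of TCP$(\0,\A)$, and an {\bf R-tensor} if it is also the only solution of TCP$(\e,\A)$;
\item[(iii)] {\bf semi-positive} if every nonzero $\x\geq\0$ has an index $i$ with $x_i>0$ and $(\A\x^{m-1})_i\geq0$;
\item[(iv)] a {\bf P$_0$-tensor} if every nonzero $\x$ has an index $i$ with $x_i\ne0$ and $x_i(\A\x^{m-1})_i\geq0$;
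\item[(v)] {\bf copositive} if $\A\x^m\geq0$ for all $\x\geq\0$, and {\bf positive semi-definite} if this holds for all $\x$.
\end{itemize}
\end{Definition}

Copositive tensors are semi-positive, and positive semi-definite tensors are P$_0$.

It is convenient to work with forms. For a form $f$ of degree $m$, let CP$(f,\p)$ be the problem
$$\x\geq\0,\quad \nabla f(\x)\geq\p,\quad \x^\top(\nabla f(\x)-\p)=0.$$
By Euler's identity the last condition reads $mf(\x)=\p^\top\x$. The {\bf tensor of $f$} is the symmetric tensor with entries $\partial_{i_1}\cdots\partial_{i_m}f/(m-1)!$. It satisfies $\A\x^{m-1}=\nabla f(\x)$, so CP$(f,\p)$ is TCP$(-\p,\A)$. We write $\|f\|$ for the sum of the absolute values of the coefficients of $f$. On the standard simplex, $|f|\leq\|f\|$ and $|\partial_jf|\leq m\|f\|$.

\begin{Example}\label{ex:amgm}
Let $mf(\x)=(x_1+\dots+x_m)^m-m^mx_1\cdots x_m$. The tensor of $f$ is copositive by the arithmetic-geometric mean inequality. It is not R$_0$, since $\nabla f(\e)=\0$. Yet it is a Q-tensor. Indeed, $\0$ solves CP$(f,\p)$ if $\p\leq\0$. Otherwise let $p_i$ be the largest component of $\p$. As $m\geq3$, we have $\nabla f(t\e_i)=t^{m-1}\e$, so $p_i^{1/(m-1)}\e_i$ is a solution. Thus the theorem of Gowda \cite{G90} fails in every order $m\geq3$.
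\end{Example}

Our hard instances resemble this example.

\begin{Definition}
For $\kappa,\theta>0$, let $E_m(\kappa,\theta)$ be the class of symmetric tensors of order $m$, of any dimension $n\geq m$, such that $a_{12\cdots m}=1-\kappa/m!$ and $|a_{i_1\cdots i_m}-1|\leq\theta$ whenever $(i_1,\dots,i_m)$ is not a permutation of $(1,\dots,m)$.
\end{Definition}

A decision problem belongs to $\UER$ if it has a polynomial-time many-one reduction to deciding sentences $\forall\x\,\exists\y\,\psi(\x,\y)$ over $\R$, where $\psi$ is a Boolean combination of polynomial equations and inequalities with integer coefficients. The classes $\forall\R$ and $\exists\R$ are defined in the same way with one block of quantifiers. The class $\UER$ contains both of them, and also $\Pi_2^p$. Input tensors have rational entries written in binary. We use the following result.

\begin{Lemma}[{Schaefer and \v Stefankovi\v c \cite[Corollary 2.12]{SS}}]\label{le:SS}
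Given an integer polynomial $P$, written as a sum of monomials with powers spelled out as products, it is $\UER$-complete to decide whether
\begin{equation}\label{eq:sentence}
\forall\x\in[-1,1]^k\ \ \exists\y\in[-1,1]^l:\quad P(\x,\y)=0.
\end{equation}
\end{Lemma}

\begin{Definition}
A {\bf quadratic instance} consists of integers $d\geq1$, $r\geq2$, a number $C\geq1$, and a map $g:\R^{r-1}\to\R^{d+r}$ whose components are quadratic forms, such that
\begin{equation}\label{eq:inst}
\sum_i\|g_i\|\leq\frac1{160},\qquad |\vv|^2\leq C|g(\vv)|\ \mbox{ for all }\vv.
\end{equation}
Let $K=\{\al\in\R^d:0\leq\alpha_1\leq\dots\leq\alpha_d\}$. The instance is {\bf full} if the image of $g$ contains $K\times\{\0\}$.
\end{Definition}

\begin{Lemma}\label{le:normal}
Deciding whether a rational quadratic instance is full is $\UER$-hard.
\end{Lemma}

\begin{proof}
Start from (\ref{eq:sentence}), with $k\geq1$, and let $d=k+1$. For $\al\in K$ with $\alpha_d=1$, put $\alpha_0=0$ and
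$$\xi_i=2k(\alpha_i-\alpha_{i-1})-1,\qquad x_i=\min\{1,\xi_i\}\qquad(i\in I_k).$$
As $\al$ varies, $\x$ ranges over exactly $[-1,1]^k$. With new unknowns, the definition of $x_i$ becomes $1-x_i=a_i^2$, $\xi_i-x_i=b_i^2$, $a_ib_i=0$, and the condition $|y_j|\leq1$ becomes $y_j^2+c_j^2=1$. Introduce an unknown for each partial product in each monomial of $P$, so that $P=0$ becomes linear.

We obtain equations of degree at most two in a vector $\w$ whose first $k$ components stand for $\alpha_1,\dots,\alpha_k$. For a given $\al$ they are solvable exactly when $P(\x,\cdot)$ has a zero in $[-1,1]^l$, and the square of each unknown is then at most $2k$. We may therefore append a slack component to $\w$ and add the equation $|\w|^2=B$, where $B$ is $2k$ times the number of unknowns.

Homogenize all equations to degree two with a variable $w_0$, and let $\vv=(w_0,\w)$. Put $g_i=w_0w_i$ for $i\in I_k$ and $g_d=w_0^2$, and take the homogenized equations as the remaining components of $g$. By adding zero components or further slack variables, we arrange that there are $r$ remaining components and $r-1$ variables. The map $g$ is even, and its image and $K$ are cones. Hence the image contains $K\times\{\0\}$ if and only if (\ref{eq:sentence}) holds. Finally,
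$$|\vv|^2=(|\w|^2-Bw_0^2)+(B+1)w_0^2\leq(B+2)|g(\vv)|,$$
and multiplying $g$ by a small positive rational gives (\ref{eq:inst}) with a suitable $C$. All steps take polynomial time.
\end{proof}

\section{Complexity and Universality of Q-Tensors}

We first show how to discard all solutions of a complementarity problem except those with prescribed supports.

Let $J$ be an index set of size $N$, partitioned into {\bf blocks}, one of which is $\{0\}$. A solution of a complementarity problem in $\R^J$ is a {\bf block solution} if its support lies in one block. Fix
\begin{equation}\label{eq:eta}
\kappa\geq m^m,\qquad 0<\eta\leq4^{1-m},\qquad c=\frac{\eta}{32mN}.
\end{equation}
Write $s=\sum_{j\in J}y_j$. Call a form $f(\y)$ of degree $m$ {\bf admissible} if $f-s^m/m$ has no term $y_0^m$ and $\|f-s^m/m\|\leq c$. Such a form is positive at every nonzero $\y\geq\0$.

Split each variable into {\bf copies}:
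$$y_0=u_1+\dots+u_m,\qquad y_i=x_i'+x_i''\quad(i\neq0).$$
Let $\x$ be the vector of all copies, with $u_1,\dots,u_m$ listed first. Put $d_0=\sum_{a<b}u_au_b$, and $d_i=x_i'x_i''$ for $i\ne0$. Let $\ell_i(\y)=\sum_jc_{ij}y_j$, summed over the indices $j$ outside the block of $i$, where $c_{ij}=\eta$ if $0\in\{i,j\}$ and $c_{ij}=c$ otherwise. Define
\begin{equation}\label{eq:split}
\hat f(\x)=f(\y)-\frac\kappa m\,u_1\cdots u_m-s^{m-3}\Omega(\x),\qquad \Omega=\sum_{i\in J}d_i\,\ell_i(\y).
\end{equation}
In part (ii) below we use the copy with the most demanding right-hand side, as is done for tensors with two equal rows in \cite[Theorem 2.1]{HSW}. The purpose of $\Omega$ is to give the converse statement (iii).

\begin{Proposition}\label{pr:split}
Let $f$ be admissible and let $\A$ be the tensor of $\hat f$.
\begin{itemize}
\item[(i)] $\A\in E_m(\kappa,m\eta)$.
\item[(ii)] If CP$(f,\p)$ has a block solution for every $\p$, then $\A$ is a Q-tensor. Moreover, every CP$(\hat f,\hat\p)$ then has a solution with $\x=\0$ or $\hat f(\x)>0$.
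\item[(iii)] If CP$(f,\p)$ has no block solution for some $\p$ with $p_0=\max_jp_j>0$, then $\A$ is not a Q-tensor.
\item[(iv)] $\A$ is an R$_0$-tensor if $\kappa>m^m$, and is copositive if $\kappa=m^m$.
\end{itemize}
\end{Proposition}

\begin{proof}
Write $X=s-y_0$.

(i) The term $s^m/m$ contributes $1$ to each entry, and the rest of $f$ contributes at most $mc$ in absolute value. The monomials of $\Omega$ are squarefree, with coefficients in $[0,\eta]$. So $0\leq\Omega\leq\eta s^3/6$ coefficientwise, and $s^{m-3}\Omega$ contributes at most $m\eta/6$ in absolute value. Neither of these two perturbations contains the monomial $u_1\cdots u_m$, whence $a_{12\cdots m}=1-\kappa/m!$.

(ii) Given $\hat\p$, let $p_i$ be its largest component over the copies of $y_i$. Take a block solution $\y$ of CP$(f,\p)$. Define $\x$ by placing all of $y_i$ on one copy at which this maximum is attained. Then every $d_i$ vanishes at $\x$. So does $\ell_i\nabla d_i$, because $y_i>0$ implies $\ell_i(\y)=0$. Hence $\Omega$ and its gradient vanish at $\x$. The same is true of $u_1\cdots u_m$, since $m\geq3$. Thus $\hat f(\x)=f(\y)$, and the derivative of $\hat f$ in any copy of $y_i$ equals $\partial_if(\y)$. So $\x$ is a solution of the required kind.

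For (iii) and (iv), suppose that $p_0=\max_jp_j$. Let $\hat\p$ give the value $p_i$ to every copy of $y_i$, and let $\x\ne\0$ solve CP$(\hat f,\hat\p)$. We claim that
\begin{equation}\label{eq:alt}
\mbox{$\y$ is a block solution of CP$(f,\p)$,}\quad\mbox{or}\quad y_0>0\mbox{ and }p_0=(1-\kappa m^{-m})y_0^{m-1}.
\end{equation}

For two copies $x_a,x_b$ of $y_i$ we have
$$\partial_a\hat f-\partial_b\hat f=(x_a-x_b)\bigl(s^{m-3}\ell_i(\y)+\Pi\bigr),$$
where $\Pi=0$ if $i\ne0$, and $\Pi$ is $\kappa/m$ times the product of the other $m-2$ copies if $i=0$. If $x_a>x_b$, then $\partial_a\hat f=p_i\leq\partial_b\hat f$. Therefore all copies of $y_i$ are equal if $\ell_i(\y)>0$, and all copies of $y_0$ are equal if $u_1\cdots u_m>0$.

Suppose that the support of $\y$ meets two blocks. Then every $\ell_i(\y)$ is positive, so every variable is split equally. Choose $j\neq0$ with $y_j>0$. We have
\begin{equation}\label{eq:compare}
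\partial_{x_j'}\hat f=p_j\leq p_0\leq\partial_{u_1}\hat f.
\end{equation}
The inequality between the outer terms is homogeneous, so in examining it we may scale to $s=1$. Then
$$\partial_{u_1}\Omega=\eta\Bigl(1-\frac1m\Bigr)y_0X+\frac\eta4\sum_{i\ne0}y_i^2\geq\frac{2\eta}3y_0X+\frac{\eta X^2}{4N},\qquad
\partial_{x_j'}\Omega\leq\frac\eta2y_0^2+\frac\eta2y_0X+c.$$
Powers of $s$ have the same derivative in every variable. Using $\kappa\geq m^m$ and admissibility, we get
$$\partial_{x_j'}\hat f-\partial_{u_1}\hat f\geq y_0^{m-1}+\frac\eta6y_0(X-3y_0)+\frac{\eta X^2}{4N}-(2m+1)c.$$
The first three terms sum to at least $9\eta/(64N)$ if $y_0\leq1/4$, and to at least $\eta/2$ if $y_0\geq1/4$. Since $(2m+1)c\leq6\eta/(64N)$, this contradicts (\ref{eq:compare}).

So $\y$ is supported in one block, and $\Omega(\x)=0$. If $u_1\cdots u_m>0$, then $\y=y_0\e_0$ and each $u_a=y_0/m$, and Euler's identity gives the second alternative in (\ref{eq:alt}). Otherwise $mf(\y)=m\hat f(\x)=\p^\top\y$. Also $\nabla f(\y)\geq\p$, because the polynomials subtracted in (\ref{eq:split}) have nonnegative coefficients. This proves the claim.

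(iii) For the given $\p$ both alternatives in (\ref{eq:alt}) are impossible, and $\x=\0$ is not a solution.

(iv) Let $\kappa>m^m$ and $\p=\0$. The first alternative would give $f(\y)=0$ and the second $p_0<0$, so $\A$ is R$_0$. Now let $\kappa=m^m$ and $\x\geq\0$. We have
$$\kappa u_1\cdots u_m\leq y_0^m\leq s^m-Xs^{m-1},\qquad |f-s^m/m|\leq cXs^{m-1},\qquad \Omega\leq\eta Xs^2.$$
Hence $\hat f\geq(1/m-c-\eta)Xs^{m-1}\geq0$.
\end{proof}

We next attach an admissible form $f$ to a quadratic instance $g$. There will be one large block, which encodes $g$. Solutions with a single nonzero component will handle all $\p$ outside a thin cone $W$. Inside $W$, the unwanted components of $\p$ perturb the encoded equations, but by no more than the slack available in one distinguished inequality. This slack vanishes on a face of $W$, where the equations must hold exactly.

Put $n=d+2r$, $M=I_n$, $M'=\{1',\dots,n'\}$ and $J=\{0,*\}\cup M\cup M'$. One block is $M$, and all others are singletons. Let $H=\{\z\in\R^M:\sum z_i=1\}$, and let $\Delta\subset H$ be the standard simplex. The functions
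\begin{align*}
\lambda_i&=z_i-1/n &&(i\in I_d),\\
\lambda_{d+k}&=z_{d+2k-1}-z_{d+2k} &&(k\in I_r),\\
v_k&=z_{d+2k-1}+z_{d+2k}-2/n &&(k\in I_{r-1})
\end{align*}
are affine coordinates $(\la,\vv)$ on $H$, with origin at the barycenter of $\Delta$. A polynomial of degree at most $k$ on $H$ extends uniquely to a form of degree $k$ on $\R^M$. Let $\Phi$ be the form of degree $m$ with
$$\Phi=\la^\top g(\vv)-\tfrac12|\la|^2\quad\mbox{on }H.$$
Put $\rho_j=\partial_j\Phi$ for $j\in M$, and fix $L\geq1+m\|\Phi\|$. Then $|\rho_j|\leq L$ and $m|\Phi|\leq L$ on $\Delta$. For $j\notin M$, define forms $\rho_j$ of degree $m-1$ by their values on $H$:
$$\rho_0=L+1,\qquad \rho_*=\frac{\rho_{n-1}+\rho_n}2-\frac{|\la|^2}{32},\qquad \rho_{i'}=\rho_i+(2L+1)h_i\quad(i\in M),$$
where
$$h_i=40|\z|^2-39-z_i^2+160n\,z_i(1-z_i).$$

\begin{Lemma}\label{le:rho}
Let $\z\in\Delta$ and $i\in M$.
\begin{itemize}
\item[(i)] If $z_i\geq19/20$, then $\rho_j(\z)\geq\rho_i(\z)+1/4$ for all $j\in M\setminus\{i\}$.
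\item[(ii)] If $z_i=0$ and $\max_lz_l\leq19/20$, then $\rho_{i'}(\z)\leq-L-1$.
\item[(iii)] If $\min_lz_l\geq1/(2n)$, then $\rho_{i'}(\z)\geq L+1$.
\item[(iv)] $\rho_{i'}(\e_i)=\rho_i(\e_i)$, and $\rho_j(\e_i)\geq\rho_i(\e_i)+1/16$ for all $j\in J\setminus\{i,i'\}$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) Let $\bb_l=\la(\e_l)$. In $\R^d\times\R^r$ these vectors are $(\e_l-\e/n,\0)$ for $l\in I_d$, and $(-\e/n,\pm\e_k)$ for $k\in I_r$. Hence $|\bb_l|^2\leq2$, and for $j\ne i$ the number $\bb_i^\top(\bb_i-\bb_j)$ is $1$, $2$ or $1\pm1/n$. In particular it is at least $1/2$.

The difference $\rho_j-\rho_i$ is the derivative of $\Phi$ along $\e_j-\e_i$. Since $\la(\z)=\sum z_l\bb_l$, the term $-|\la|^2/2$ contributes
$$\la(\z)^\top(\bb_i-\bb_j)\geq z_i/2-4(1-z_i)\geq11/40.$$
On $\Delta$ all $\lambda_k$ and $v_k$ lie in $[-1,1]$. Their derivatives along $\e_j-\e_i$ are at most $2$ and $1$ in absolute value, respectively. So $\la^\top g(\vv)$ contributes at most $4\sum\|g_k\|\leq1/40$ in absolute value.

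(ii) Here $|\z|^2\leq19/20$, so $h_i\leq-1$.

(iii) Here $z_i(1-z_i)\geq1/(4n)$, so $h_i\geq1$.

(iv) We have $h_i(\e_i)=0$, and $h_l(\e_i)=1$ for $l\ne i$. This settles $j\in M'$, and the case $j=0$ is clear. For $j\in M$ use (i). At least one of $n-1$ and $n$ differs from $i$, so (i) also gives $\rho_*(\e_i)\geq\rho_i(\e_i)+1/8-2/32$.
\end{proof}

Arrange $J$ in the cycle
$$*\to d+1\to(d+1)'\to\cdots\to n\to n'\to1\to1'\to\cdots\to d\to d'\to0\to*,$$
and write $i^+$ for the successor of $i$. Put
$$\zeta=\frac1{4n^2},\qquad\delta=\frac{\zeta^3}{2^mnC^2}.$$
For $i\notin M$ and $j\ne i$, let $\mu_{ji}=1$ if $j\ne i^+$. If $j=i^+$, let $\mu_{ji}=0$, except that $\mu_{*0}=-\delta$. Define
\begin{equation}\label{eq:f}
f=\frac{s^m}m+\varepsilon G,\qquad G(\y)=\Phi(\y_M)+\sum_{j\notin M}y_j\rho_j(\y_M)+\sum_{i\notin M}\sum_{j\ne i}\mu_{ji}\,y_jy_i^{m-1},
\end{equation}
where $0<\varepsilon\leq\min\{1/(4L),\,c/\|G\|\}$. Then $f$ is admissible. Since $m-1\geq2$, we have
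\begin{align}
\partial_jf(t\z)&=t^{m-1}(1+\varepsilon\rho_j(\z)) &&(\z\in\Delta,\ j\in J),\label{eq:gradM}\\
\partial_jf(t\e_i)&=t^{m-1}(1+\varepsilon\mu_{ji}) &&(i\notin M,\ j\in J),\label{eq:gradi}
\end{align}
with the convention $\mu_{ii}=0$. Let $W$ be the open cone of vectors $\p\in\R^J$ with
$$0<(1-\varepsilon\delta)p_0<p_*\quad\mbox{and}\quad p_i<p_{i^+}\ \mbox{ for all }i\ne0.$$
On $W$ the smallest component is $p_*$ and the largest is $p_0$.

\begin{Lemma}\label{le:W}
CP$(f,\p)$ has a solution with at most one nonzero component if and only if $\p\notin W$.
\end{Lemma}

\begin{proof}
Each $\partial_if(\e_i)$ is positive. Put $\nu_{ji}=\partial_jf(\e_i)/\partial_if(\e_i)$. A positive multiple of $\e_i$ is a solution exactly when $p_i>0$ and $p_j\leq\nu_{ji}p_i$ for all $j$. By Lemma \ref{le:rho}(iv), (\ref{eq:gradM}) and (\ref{eq:gradi}),
$$\nu_{i^+i}=1\ \ (i\ne0),\qquad\nu_{*0}=1-\varepsilon\delta,\qquad\nu_{ji}\geq1+\varepsilon/32\ \ (j\ne i,i^+).$$
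If $\p\in W$, the condition for $j=i^+$ fails for each $i$, and $\0$ is not a solution either.

Conversely, suppose that there is no such solution. Then $\max_jp_j>0$, and we scale this maximum to $1$. Note that $(1+\varepsilon/32)(1-\varepsilon\delta)\geq1$. So if $p_i\geq1-\varepsilon\delta$, the only condition that can fail for $\e_i$ is the one with $j=i^+$, and therefore $p_{i^+}>\nu_{i^+i}p_i$. Start at a largest component and go once around the cycle. The components stay at least $1$ until we pass from $0$ to $*$, and at least $1-\varepsilon\delta$ afterwards. Thus $p_{i^+}>\nu_{i^+i}p_i>0$ for all $i$, that is, $\p\in W$.
\end{proof}

By homogeneity, it remains to consider $\p\in W$ {\bf normalized} by $p_{n-1}+p_n=2$. Write $p_j=1+\varepsilon\pi_j$ and $\sigma=-\pi_*$. Since $p_*<1<p_0$, we have $p_0<2$ and $p_0-p_*<2\varepsilon\delta$. Also $\pi_n=-\pi_{n-1}$. The ordering of the components now gives
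\begin{equation}\label{eq:pi}
\begin{gathered}
|\pi_j|\leq2\delta,\quad|\pi_i-\pi_j|\leq2\delta\quad(i,j\in J),\qquad 0<\sigma\leq2\delta,\\
|\pi_j|\leq\sigma\quad(d<j\leq n),\qquad(\pi_1,\dots,\pi_d)\in K.
\end{gathered}
\end{equation}
On $H$ we have $\sum_{j\in M}\pi_jz_j=\bar\pi+\be^\top\la+\ga^\top\vv$, where $\bar\pi$ is a constant and
$$\beta_i=\pi_i\ \ (i\in I_d),\qquad\beta_{d+k}=\frac{\pi_{d+2k-1}-\pi_{d+2k}}2,\qquad\gamma_k=\frac{\pi_{d+2k-1}+\pi_{d+2k}}2.$$
For $t>0$ and $\z\in H$, put $\tau=t^{1-m}$ and $\Psi(t,\la,\vv)=f(t\z)-t\p^\top\z$. Then
\begin{equation}\label{eq:Psi}
\Psi=\frac{t^m}m-t(1+\varepsilon\bar\pi)+\varepsilon t^m\Bigl(\la^\top(g(\vv)-\tau\be)-\tfrac12|\la|^2-\tau\ga^\top\vv\Bigr).
\end{equation}
The point $(t,\la,\vv)$ is critical for $\Psi$ if and only if $\partial_jf(t\z)=p_j$ for all $j\in M$.

\begin{Lemma}\label{le:yes}
If the instance is full, then CP$(f,\p)$ has a block solution for every $\p$.
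\end{Lemma}

\begin{proof}
By Lemma \ref{le:W}, we may assume that $\p\in W$ is normalized. The maximum of $\Psi$ over $\la\in\R^{d+r}$ is attained at $\la=g(\vv)-\tau\be$, and equals
$$\Psi^*(t,\vv)=\frac{t^m}m-t(1+\varepsilon\bar\pi)+\varepsilon t^m\Bigl(\tfrac12|g(\vv)-\tau\be|^2-\tau\ga^\top\vv\Bigr).$$
By (\ref{eq:inst}), $\Psi^*$ attains its minimum on $[\frac12,2]\times\R^{r-1}$. Let $(t,\vv)$ be a minimizer, let $\la=g(\vv)-\tau\be$, and let $\z\in H$ have coordinates $(\la,\vv)$. We show that $t\z$ is a solution.

First we locate $\z$. Put $\omega=2^mn\delta=\zeta^3/C^2$. By (\ref{eq:pi}), each of $\tau|\be|$, $\tau|\ga|$ and $\tau n\sigma$ is at most $\omega$. The inequality $\Psi^*(t,\vv)\leq\Psi^*(t,\0)$ gives $|\la|^2\leq\omega^2+2\omega|\vv|$. Hence
$$|\vv|^4\leq C^2(|\la|+\omega)^2\leq4\zeta^3(\omega+|\vv|).$$
It follows that $|\vv|\leq2\zeta$, and then that $|\la|\leq\zeta$. Solving for $\z$, and using $\sum z_j=1$ for the last pair of components, we find $|z_j-1/n|\leq n\zeta$ for all $j\in M$. So $\z\in\Delta$ and $\min_jz_j\geq1/(2n)$.

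Since $\Psi$ is stationary in $\la$, the derivatives of $\Psi^*$ in $t$ and $\vv$ equal those of $\Psi$. In particular,
$$\partial_t\Psi^*=t^{m-1}(1+\varepsilon m\Phi(\z))-\p^\top\z.$$
Both $1+\varepsilon m\Phi(\z)$ and $\p^\top\z$ lie in $[\frac34,\frac54]$. This derivative would thus be negative if $t=\frac12$ and positive if $t=2$, contrary to minimality. So $t$ is interior, $(t,\la,\vv)$ is critical for $\Psi$, and $\partial_jf(t\z)=p_j$ for all $j\in M$.

For $j\in M'\cup\{0\}$, Lemma \ref{le:rho}(iii) and the definition of $\rho_0$ give $\rho_j(\z)\geq\rho_n(\z)+1$. Hence
$$\partial_jf(t\z)\geq p_n+\varepsilon2^{1-m}\geq p_n+2\varepsilon\delta\geq p_j.$$

Only the index $*$ is left, and here we use fullness. Choose $\vv^*$ with $g(\vv^*)=\tau(\pi_1,\dots,\pi_d,\0)$. Then $|\vv^*|^2\leq C\omega\leq\zeta^2$. By (\ref{eq:pi}), the last $r$ components of $\be$ and all components of $\ga$ are at most $\sigma$ in absolute value. So $\Psi^*(t,\vv)\leq\Psi^*(t,\vv^*)$ gives
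$$|\la|^2\leq\tau^2r\sigma^2+2\tau|\ga|\,|\vv-\vv^*|\leq\tau\sigma(\omega+6n\zeta)\leq\tau\sigma.$$
Consequently,
$$\partial_*f(t\z)=\frac{p_{n-1}+p_n}2-\frac{\varepsilon t^{m-1}|\la|^2}{32}\geq1-\varepsilon\sigma=p_*.$$
Thus $t\z$ is a solution supported in $M$.
\end{proof}

\begin{Lemma}\label{le:no}
If CP$(f,\p)$ has a block solution for every $\p\in W$, then the instance is full.
\end{Lemma}

\begin{proof}
Consider a block solution for a normalized $\p\in W$. By Lemma \ref{le:W}, it has the form $t\z$, where $\z\in\Delta$ has at least two positive components. If $z_i>0$, then $t^{m-1}(1+\varepsilon\rho_i(\z))=p_i$, so $\frac12\leq t^{m-1}\leq2$. Subtracting this equation from the inequality with index $j$, and using (\ref{eq:pi}), gives
\begin{equation}\label{eq:near}
\rho_j(\z)\geq\rho_i(\z)-4\delta>\rho_i(\z)-\tfrac14\qquad(z_i>0,\ j\in J).
\end{equation}
If some $z_l\geq19/20$, then (\ref{eq:near}) with $j=l$ and $i\neq l$ contradicts Lemma \ref{le:rho}(i). Hence all $z_l<19/20$. If some $z_l=0$, then (\ref{eq:near}) with $j=l'$ contradicts Lemma \ref{le:rho}(ii). So $\z>\0$. Complementarity on $M$ and the inequality with index $*$ now yield
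\begin{equation}\label{eq:interior}
\partial_jf(t\z)=p_j\quad(j\in M),\qquad t^{m-1}|\la|^2\leq32\sigma.
\end{equation}

Let $\al\in K$. To show that $(\al,\0)$ is in the image of $g$, we may scale so that $\alpha_d\leq\delta$. Define $\p^\infty$ by $\pi_i=\pi_{i'}=\alpha_i$ for $i\in I_d$, $\pi_0=\alpha_d$, and $\pi_j=0$ for all other $j$. Its components are nondecreasing along the cycle from $*$ to $0$, and $(1-\varepsilon\delta)p_0^\infty<1=p^\infty_*$. So $\p^\infty$ is a limit of normalized points of $W$, along which $\sigma\to0$.

The corresponding pairs $(t,\z)$ lie in a compact set. Pass to a limit in (\ref{eq:interior}). We obtain a critical point of the function (\ref{eq:Psi}) for $\p^\infty$ at which $\la=\0$. For $\p^\infty$ we have $\be=(\al,\0)$, so stationarity in $\la$ says that $g(\vv)=\tau(\al,\0)$. Hence $g(\vv/\sqrt\tau)=(\al,\0)$.
\end{proof}

We can now prove the main result.

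\begin{Theorem}\label{th:main}
Fix $m\geq3$ and a rational $\theta>0$. Deciding whether a rational tensor of order $m$ is a Q-tensor is $\UER$-complete. It remains so for each of the following classes of symmetric tensors:
\begin{itemize}
\item[(i)] the copositive, and hence semi-positive, tensors in $E_m(m^m,\theta)$;
\item[(ii)] the R$_0$-tensors in $E_m(\kappa,\theta)$, for any fixed rational $\kappa>m^m$.
\end{itemize}
\end{Theorem}

\begin{proof}
The definition of a Q-tensor is a $\forall\exists$ sentence of polynomial length, so the problem is in $\UER$.

Given a rational quadratic instance, take $\eta=\min\{4^{1-m},\theta/m\}$, with $\kappa=m^m$ in case (i). Construct $f$ by (\ref{eq:f}), using the smallest allowed $L$ and the largest allowed $\varepsilon$. Let $\A$ be the tensor of the form $\hat f$ in (\ref{eq:split}). Its dimension is $m+4n+2$. Since $m$ is fixed, all the forms have polynomially many coefficients. These coefficients, and the numbers $c,\delta,L,\varepsilon$, are rational and computable in polynomial time.

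By Proposition \ref{pr:split}(i) and (iv), $\A$ lies in the required class. If the instance is full, then $\A$ is a Q-tensor by Lemma \ref{le:yes} and Proposition \ref{pr:split}(ii). If it is not full, Lemma \ref{le:no} gives $\p\in W$ with no block solution. As $p_0=\max_jp_j>0$, Proposition \ref{pr:split}(iii) shows that $\A$ is not a Q-tensor. Lemma \ref{le:normal} completes the proof.
\end{proof}

\begin{Remark}
The value $m^m$ is the exact threshold. If $\kappa<m^m$ and $\theta<1-\kappa m^{-m}$, then every $\A\in E_m(\kappa,\theta)$ satisfies
$$\A\x^m\geq(1-\theta-\kappa m^{-m})(\e^\top\x)^m>0$$
for nonzero $\x\geq\0$. Such a tensor is an R-tensor, and so a Q-tensor by \cite{SQ}.
\end{Remark}

The R and R$_0$ properties each say that an explicit system of polynomial conditions has no real solution. The next corollary shows that no description of this kind should be expected for the Q-property.

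\begin{Corollary}
Suppose that a polynomial-time algorithm assigns to each tensor in one of the classes of Theorem \ref{th:main} a Boolean combination of polynomial equations and inequalities, which is inconsistent over $\R$ exactly when the tensor is a Q-tensor. Then $\UER=\forall\R=\exists\R$. The same conclusion holds with ``consistent'' in place of ``inconsistent''.
\end{Corollary}

\begin{proof}
The hypothesis puts a $\UER$-hard problem in $\forall\R$, or in $\exists\R$. Both classes lie in $\UER$, and each consists of the complements of the problems in the other.
\end{proof}

For P$_0$-matrices, Q is equivalent to R$_0$ \cite{AC}. For tensors we have the following instead.

\begin{Corollary}\label{co:psd}
In every fixed even order at least six, recognizing Q-tensors is $\UER$-complete for symmetric positive semi-definite tensors, and hence for P$_0$-tensors.
\end{Corollary}

\begin{proof}
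Write the order as $2m$, with $m\geq3$. Take $\hat f$ from the proof of Theorem \ref{th:main}(i). The tensor of $\hat f^2$ is positive semi-definite, and $\nabla(\hat f^2)=2\hat f\nabla\hat f$. We need only consider vectors $\hat\p$ with a positive component.

If the instance is full, Lemma \ref{le:yes} and Proposition \ref{pr:split}(ii) give a solution $\x$ of CP$(\hat f,\hat\p)$ with $\hat f(\x)>0$. Then $t\x$ solves CP$(\hat f^2,\hat\p)$ when $2t^{2m-1}\hat f(\x)=1$. Conversely, a solution $\x$ of CP$(\hat f^2,\hat\p)$ has $\hat f(\x)\neq0$, so $\hat f(\x)>0$ by copositivity. Then $t\x$ solves CP$(\hat f,\hat\p)$ for the positive $t$ with $t^{m-1}=2\hat f(\x)$. So the tensor of $\hat f^2$ is a Q-tensor exactly when the instance is full.
\end{proof}

The construction also describes the shape of the set of Q-tensors, with no complexity assumption.

\begin{Theorem}\label{th:univ}
Let $m\geq3$ and $Z\subset[0,1]^k$. The following are equivalent:
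\begin{itemize}
\item[(i)] $Z$ is closed and semialgebraic;
\item[(ii)] there is an affine map $\bt\mapsto\A(\bt)$ from $[0,1]^k$ to the symmetric R$_0$-tensors of order $m$ and some fixed dimension, such that $Z=\{\bt:\A(\bt)\mbox{ is a Q-tensor}\}$.
\end{itemize}
If (i) holds, there is also such a map with symmetric copositive tensors in place of R$_0$-tensors.
\end{Theorem}

\begin{proof}
Assume (ii). Then $Z$ is semialgebraic by the Tarski--Seidenberg theorem. Let $\bt_j\in Z$ tend to $\bt$, fix $\q$, and let $\x_j$ solve TCP$(\q,\A(\bt_j))$. If $|\x_j|\to\infty$ along a subsequence, then a limit point of $\x_j/|\x_j|$ along it would be a nonzero solution of TCP$(\0,\A(\bt))$. So the $\x_j$ are bounded, and any limit point solves TCP$(\q,\A(\bt))$. Hence $Z$ is closed.

Assume (i). By the finiteness theorem \cite[Theorem 2.7.2]{BCR}, a closed semialgebraic set is a finite union of sets $\{P_{i1}\geq0,\dots,P_{il}\geq0\}$ with polynomials $P_{ij}$. So $Z$ is the projection of the bounded algebraic set
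$$\bigcup_i\,\{(\x,\y):P_{ij}(\x)=y_j^2\mbox{ for all }j\in I_l\}.$$
Introduce partial products and a slack variable as in Lemma \ref{le:normal}. This gives equations of degree at most two in a vector $\w$, one of them $|\w|^2=B$, whose solution set projects onto $Z$ in the first $k$ coordinates.

Take $d=1$ and $g_1=w_0^2$. As the remaining components take the homogenized equations and the forms $w_0w_i-t_iw_0^2$ for $i\in I_k$. Pad and scale as before, uniformly in $\bt\in[0,1]^k$. We obtain quadratic instances with a common constant $C$ that depend affinely on $\bt$ and are full exactly when $\bt\in Z$.

By compactness, $L$ and $\varepsilon$ can be chosen independently of $\bt$. Then $\Phi$, the $\rho_j$, $f$ and $\hat f$ all depend affinely on $\bt$. Proposition \ref{pr:split} and Lemmas \ref{le:yes} and \ref{le:no} do not require rational coefficients. They show that the tensor of $\hat f$ is a Q-tensor exactly when $\bt\in Z$. It is R$_0$ if we take $\kappa>m^m$, and copositive if we take $\kappa=m^m$.
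\end{proof}

\begin{Question}
The arguments above leave two points undecided.
\begin{itemize}
\item Does Corollary \ref{co:psd} hold in order four?
\item If the R$_0$ condition is dropped in Theorem \ref{th:univ}, does every semialgebraic subset of the cube occur?
\end{itemize}
\end{Question}

\end{document}
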